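# Observable chaos induced by sharply truncated comparisons in almost every anti-coordination game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revision protocols in discrete time are known to produce Li–Yorke chaos, but such chaos may be confined to a null set of initial states. We study Smith's pairwise comparison protocol with time step $\delta$, when all payoff advantages above a level $\gamma$ count as $\gamma$. Take almost any potential or strictly contractive matrix game, with any number of strategies. If $\delta$ is large and $\gamma$ is below a fixed negative power of $\delta$, then almost every trajectory either converges to a strict pure equilibrium or has a positive Lyapunov exponent and positive entropy. In the second case it fluctuates within $O(\delta\gamma)$ of a mixed equilibrium, and in anti-coordination games only the second case occurs. In the same parameter range, chaos occurs near the equilibrium of every anti-coordination game under truncated proportional imitation with almost any multipliers. For almost every anti-coordination game, it also persists among $N$ agents who follow the truncated Smith protocol with small errors: for large $N$, every sufficiently precise forecast is likely to fail within $O(\log N)$ periods. For two strategies and an irrational equilibrium we find the exact threshold for $\delta$ as $\gamma\to0$.

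## 1. Introduction

Potential games and contractive games are the standard settings in which myopic revision leads to equilibrium. In both classes, agents who switch to better strategies according to Smith's protocol approach the Nash equilibria in continuous time [12, 17, 19].

Discrete time is different. Bielawski, Cholewa and Falniowski [2] showed that every $2\times2$ anti-coordination game admits innovative and imitative protocols with Li–Yorke chaotic dynamics. Their protocols are tuned to the game. They point out that a scrambled set can have measure zero, and respond by making the equilibrium repelling. This still allows almost every trajectory to converge to a cycle. They also ask about Smith dynamics, and they expect chaos to persist with more strategies. We address the following questions.

*Can one natural protocol produce chaos from a typical initial state of a typical game? Would this chaos be seen in a finite population?*

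**Our contributions.** We answer both questions positively for Smith's protocol with a truncation of the kind proposed in [2]: an agent does not distinguish between payoff advantages that exceed $\gamma$. Theorems 1–3 assume that $\delta$ is large and $\gamma\le\delta^{-q}$, where $q$ depends only on the number of strategies.

- In almost every potential or strictly contractive game, almost every trajectory that does not converge to a strict equilibrium is chaotic. In particular, there are no stable cycles anywhere in this parameter range (Theorem 1).
- In every anti-coordination game, truncated proportional imitation with almost any multipliers is chaotic from almost every state near the equilibrium (Theorem 2).
- In almost every anti-coordination game, a large population of $N$ agents with small errors can be forecast precisely for only $O(\log N)$ periods, even if its initial state is known exactly (Theorem 3).
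- For two strategies, an irrational equilibrium and small $\gamma$, an explicit step size separates global convergence from observable chaos (Theorem 4).

The fluctuations have size $O(\delta\gamma)$. This is also the bound on the fraction of agents who switch in one period.

The mechanism is as follows. When all payoff differences exceed $\gamma$, the state moves by one of finitely many nearly constant vectors. In a typical game these vectors are incommensurable, so they cannot form a cycle. The population must therefore keep returning to states where two strategies are almost equally good, and at such states the dynamics expands volume.

**Related work.** Li–Yorke chaos was proved for multiplicative weights in [7, 16], and for revision protocols in [2, 8]. The closest work on observability is [3], on multiplicative weights in two-strategy congestion games. There, absolutely continuous invariant measures occur for some parameters and stable cycles for others. For a rational equilibrium and a large learning rate, almost every trajectory converges to a cycle [3, Lemma 5.1]. Stable cycles are hard to avoid in smooth one-dimensional models, because hyperbolic maps are dense [13]. For fictitious play, numerical evidence of chaos from almost every state is reported in [20]. We know of no earlier proof of chaos, for a fixed protocol, from almost every state of almost every game in an open class.

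Several of our tools have precedents. Volume expansion was used for learning in zero-sum games, in the space of cumulative payoffs, in [6]. Rescaling a game map around an equilibrium appears in [9]. Corners are a known source of robust chaos [1, 10], and chaos of small amplitude is known in digital control [11] and in bounded price adjustment [21]. Weighing expansion against the number of branches is standard for piecewise expanding maps [18]. Our maps are not of that type, since on some branches Smith's map contracts in all directions.

Section 2 describes the model, and Section 3 proves the main tool, Proposition 1. Sections 4–7 present the four theorems. The remaining proofs are in the appendices.

## 2. Settings

**Game.** There are $n\ge2$ strategies. States lie in the simplex $\mathcal X\subset\mathbb R^n$, whose tangent space $E=\{z:\sum_i z_i=0\}$ has dimension $d=n-1$. Agents are randomly matched in a symmetric game with payoff matrix $M$, so $u(x)=Mx$. Put
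$$e_{ij}=e_j-e_i,\qquad \ell_{ij}(z)=e_{ij}\cdot Mz .$$
Thus $\ell_{ij}(x)=u_j(x)-u_i(x)$ is the gain from switching from $i$ to $j$. A Nash equilibrium is *mixed* if its support has at least two elements.

We call the game a *potential game* if $M$ is a symmetric matrix. It is *strictly contractive* if $z\cdot Mz<0$ for all nonzero $z\in E$, and then its equilibrium is unique. An *anti-coordination game* is a strictly contractive game with an interior equilibrium. For $n=2$ these are exactly the games of [2]. "Almost every" always refers to Lebesgue measure. For potential games it is the measure on the space of symmetric matrices.

**Revision protocols.** Fix $\gamma>0$. The *truncated pairwise comparison* (Smith) protocol is
$$\rho_{ij}(x)=\min\{[\ell_{ij}(x)]_+,\gamma\}.\tag{TPC}$$
*Truncated pairwise proportional imitation* with multipliers $\eta_{ij}>0$ is
$$\rho_{ij}(x)=\eta_{ij}\,x_j\min\{[\ell_{ij}(x)]_+,\gamma\}.\tag{TPPI}$$

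**Dynamics.** Let $\varepsilon=\delta\gamma$ and $\varphi(s)=\min\{[s]_+,1\}$. The inflow–outflow equation gives the map
$$F(x)=x+\delta\sum_{i\ne j}x_i\rho_{ij}(x)e_{ij}=x+\varepsilon\sum_{i\ne j}a_{ij}(x)\,\varphi\big(\ell_{ij}(x)/\gamma\big)e_{ij},$$
where $a_{ij}(x)=x_i$ for (TPC) and $a_{ij}(x)=\eta_{ij}x_ix_j$ for (TPPI). In all our results $\varepsilon$ is small. The numbers $\delta\rho_{ij}$ are then switching probabilities, and $F$ maps $\mathcal X$ continuously into itself.

Unless stated otherwise, $c$ and $C$ are positive constants that do not depend on $\delta$ or $\gamma$. The same applies to the thresholds in "$\delta$ large" and "$\varepsilon$ small". Balls $B(\cdot,\cdot)$ are closed and Euclidean.

## 3. Observable chaos and the main tool

**Definition.** The map $F$ is *observably chaotic on $Z\subset\mathcal X$ with rate $\lambda>0$* if almost every $x\in Z$ has the following properties.

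- **(C1)** $\liminf_t\frac1t\log|\det DF^t(x)|\ge\lambda$. In particular, the top Lyapunov exponent is at least $\lambda/d$.
- **(C2)** Every weak\* limit point of the empirical measures $\frac1T\sum_{t<T}\delta_{F^t(x)}$ has Kolmogorov–Sinai entropy at least $\lambda$.
- **(C3)** $\limsup_t|F^t(x)-F^t(x')|\ge\lambda\gamma$ for almost every $x'\in Z$.

Property (C2) excludes convergence to a fixed point or a cycle. If $Z$ has positive measure, it gives positive topological entropy, and hence Li–Yorke chaos [4]. We will obtain it from the following result, stated with the definition of Bowen's entropy written out.

**Bowen's theorem** [5, Theorem 2]. *Let $f$ be a continuous self-map of a compact metric space, let $0\le h<s$, and let $\varrho,\alpha>0$. Consider the points whose empirical measures have a limit point of entropy at most $h$. They can be covered by countably many sets $Z_k$, with integers $T_k$, such that $\operatorname{diam}f^t(Z_k)\le\varrho$ for $0\le t<T_k$ and $\sum_ke^{-sT_k}<\alpha$.*

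We now describe the map that appears when $F$ is magnified by $1/\varepsilon$ around a mixed equilibrium. Let $S$ be a set of at least two strategies, and let $P$ be the set of ordered pairs of distinct elements of $S$. Given numbers $a_{ij}>0$, define $G:E\to E$ by
$$G(y)=y+\sum_{(i,j)\in P}a_{ij}\,\varphi(\delta\ell_{ij}(y))\,e_{ij}.$$
We make two assumptions.

- **(A1)** $\sum_{(i,j)\in P'}a_{ij}\ell_{ij}(e_{ij})\ne0$ for every nonempty $P'\subset P$.
- **(A2)** There is $\kappa>0$ such that
$$\Big|\sum_{(i,j)\in P}\nu_{ij}a_{ij}\,\ell_{kl}(e_{ij})\Big|\ge\kappa\,T^{-n^2}$$
for all $(k,l)\in P$, all $T\ge1$, and all arrays of nonnegative integers with $\nu_{ij}+\nu_{ji}=T$ for every $(i,j)\in P$.

The hyperplanes $\delta\ell_{ij}=0$ and $\delta\ell_{ij}=1$, for $(i,j)\in P$, divide $E$ into closed convex *cells* with nonempty interior. Changing $\delta$ only rescales them. On each cell $Q$ the map $G$ is affine, and we denote its linear part by $J_Q$.

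A cell is *saturated* if $|\delta\ell_{ij}|\ge1$ on it for all $(i,j)\in P$. On such a cell $G$ is the translation by
$$v_Q=\sum_{\ell_{ij}>0\text{ on }Q}a_{ij}e_{ij}.$$
Distinct saturated cells are at least $c/\delta$ apart, because some $\ell_{ij}$ has opposite signs on them.

On any other cell, $J_Q=I+\delta A$, where $Az=\sum_{P'}a_{ij}\ell_{ij}(z)e_{ij}$ for a nonempty $P'\subset P$. By (A1), $A$ has nonzero trace, so $\det J_Q$ is a nonconstant polynomial in $\delta$. Together with Cramer's rule this gives, for large $\delta$,
$$|\det J_Q|\ge c\delta\ \text{ on unsaturated cells},\qquad \|J_Q^{-1}\|\le\delta^n\ \text{ on all cells}.\tag{1}$$

For the rest of the paper set
$$L=\delta^{2n(n^2+1)+1},\qquad r=\delta^{-2}L^{-n^2-1},\qquad h=(\delta L)^{-1},$$
and define $q=q(n)$ by $\delta^{-q}=r\delta^{-n-3}$. These exponents are not optimized. The weight
$$W(y)=\sum_{Q:\ \operatorname{dist}(y,Q)\le2r}|\det J_Q|^{-1}$$
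bounds the factor by which $G$ can increase a density supported near $y$, folding included.

**Proposition 1.** *Assume (A1) and (A2), and fix $R>0$. If $\delta$ is large, then every sequence $y_0,\dots,y_{T-1}\in E$ with $|y_t|\le R$ and $|y_{t+1}-G(y_t)|\le r$ satisfies*
$$\prod_{t<T}W(y_t)\le6e^{-4hT}.$$

*Proof.* Call a time $t$ *free* if $y_t$ is within $2r$ of a saturated cell. That cell is unique, and we denote it by $Q_t$. A *flight* is a block of consecutive free times.

Let $s<t$ belong to one flight, with $t-s\le L$, and put $V(s,t)=v_{Q_s}+\dots+v_{Q_{t-1}}$. The map $G-\mathrm{id}$ is $C\delta$-Lipschitz, so
$$|y_t-y_s-V(s,t)|\le C\delta rL=C\delta^{-1}L^{-n^2}.\tag{2}$$
Moreover, $V(s,t)=\sum\nu_{ij}a_{ij}e_{ij}$ with $\nu_{ij}+\nu_{ji}=t-s$. By (A2),
$$|\ell_{kl}(V(s,t))|\ge\kappa(t-s)^{-n^2}\quad\text{for all }(k,l)\in P.\tag{3}$$

*A flight has at most $L$ terms.* Otherwise, after shifting time, $0,\dots,\lfloor L\rfloor$ are all free. Let $L_1=\delta^{2n}$. The ball of radius $R$ can be covered by $C\delta^{2d}<L_1$ sets of diameter $\delta^{-2}$. Hence $|y_t-y_s|\le\delta^{-2}$ for some $s<t\le L_1$.

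We claim that $Q_{t+j}=Q_{s+j}$ as long as $t+j\le L$. If this holds for all smaller $j$, then (2) gives $|y_{t+j}-y_{s+j}|\le2\delta^{-2}$. Distinct saturated cells are $c/\delta$ apart, so the claim holds for $j$.

With $m=\lfloor L/L_1\rfloor-1$ we obtain $V(s,s+m(t-s))=mV(s,t)$. By (3) this vector has length at least $cmL_1^{-n^2}\ge c\delta$. By (2) it has length at most $2R+1$. This is a contradiction for large $\delta$.

*A flight comes within $2r$ of each hyperplane $\delta\ell_{kl}=1$ at most once.* Two such times would give $|\ell_{kl}(y_t-y_s)|\le Cr$. But (2) and (3) bound this quantity below by $\frac\kappa2L^{-n^2}$, which is larger.

By (1), the unsaturated cells together contribute at most $\theta=C/\delta$ to $W$. So $W(y_t)\le\theta$ at a time that is not free, and $W(y_t)\le1+\theta$ at a free time. If $t$ is free and $B(y_t,2r)$ meets none of the hyperplanes $\delta\ell_{kl}=1$, this ball lies in the interior of $Q_t$ and $W(y_t)=1$. The product over a flight is therefore at most $(1+\theta)^{n^2}\le2$.

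Suppose that exactly $k$ times are not free. There are at most $k+1$ maximal flights, so $T\le(k+1)(L+1)$. For large $\delta$,
$$\prod_{t<T}W(y_t)\le2^{k+1}\theta^k\le6e^{-(k+1)}\le6e^{-T/(L+1)}\le6e^{-4hT}.\qquad\square$$

## 4. Typical chaos for innovative dynamics

**Theorem 1.** *For almost every potential game, and for almost every strictly contractive game, there are $\delta_0$ and $R$ such that the following holds for (TPC) whenever*
$$\delta_0\le\delta\le\gamma^{-1/q}.$$
*Let $Z$ be the set of states whose trajectories do not converge to a strict pure equilibrium. Then every trajectory from $Z$ eventually stays within $R\delta\gamma$ of a mixed equilibrium, and $F$ is observably chaotic on $Z$ with rate $\delta^{-q}$.*

*In particular, for almost every anti-coordination game, $F$ is observably chaotic on the whole simplex in this parameter range.*

**Remark 1.** "Almost every game" cannot be replaced by "every game". Take $n=2$, $M=-I$, $\delta\ge2$ and $\varepsilon<1$. The states $x_1=\frac{1-\varepsilon}{2-\varepsilon}$ and $x_1=\frac1{2-\varepsilon}$ form a cycle on which the payoff difference exceeds $\gamma$. Its multiplier is $(1-\varepsilon)^2$, so it is attracting.

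### 4.1. Skeleton of the proof of Theorem 1

The three statements below are proved in Appendix A.

**Step 1. Typical games satisfy the assumptions of Proposition 1.** We also need two nondegeneracy conditions.

- **(G1)** If $z\in E$ is supported on a set $S$ and $Mz$ is constant on $S$, then $z=0$.
- **(G2)** At every equilibrium, the payoffs of the unused strategies are pairwise distinct and lower than the equilibrium payoff.

**Lemma 1.** *Almost every matrix, and almost every symmetric matrix, satisfies (G1) and (G2), and satisfies (A1) and (A2) at every mixed equilibrium $p$, with $S=\operatorname{supp}p$ and $a_{ij}=p_i$.*

**Step 2. Trajectories settle near an equilibrium.**

**Lemma 2.** *Consider (TPC) in a potential or strictly contractive game satisfying (G1) and (G2). There is $R$ such that, if $\gamma\le\varepsilon$ and $\varepsilon$ is small, every trajectory either converges to a strict pure equilibrium or eventually stays within $R\varepsilon$ of one mixed equilibrium.*

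**Step 3. Almost every trajectory that stays near a mixed equilibrium is chaotic.**

**Proposition 2.** *Consider either protocol in a game satisfying (G2), and fix $R$. Let $p$ be a mixed equilibrium such that (A1) and (A2) hold with $S=\operatorname{supp}p$ and $a_{ij}=a_{ij}(p)$. If $\delta$ is large and $\gamma\le\delta^{-q}$, then $F$ is observably chaotic with rate $\delta^{-q}$ on the set of states whose trajectories eventually stay in $B(p,R\varepsilon)$.*

By (G1) there is at most one equilibrium with each support. The assumptions of Theorem 1 give $\gamma\le\varepsilon\le\delta^{1-q}$. Taking $\delta_0$ large enough for Lemma 2, and for Proposition 2 at each of the finitely many mixed equilibria, proves the theorem.

## 5. Typical chaos for perturbed imitation

For imitation we can fix the game and let the multipliers be typical.

**Theorem 2.** *Fix any anti-coordination game, with equilibrium $p$. For almost every choice of positive multipliers $(\eta_{ij})$ there are $\delta_0$ and a neighborhood $U$ of $p$ with the following property. Whenever $\delta_0\le\delta\le\gamma^{-1/q}$, the dynamics of (TPPI) is observably chaotic on $U$ with rate $\delta^{-q}$. For $n=2$, $U$ can be the whole interior of the simplex.*

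The proof is in Appendix B. The multipliers can be arbitrarily close to $1$. The theorem says nothing about the case in which they all equal $1$. Then $a_{ij}=a_{ji}$, and (A2) fails for arrays with $\nu_{ij}=\nu_{ji}$.

## 6. Finite populations

Consider $N$ agents with state $X_t\in\mathcal X\cap N^{-1}\mathbb Z^n$. In each period they act independently. An $i$-strategist switches to $j\ne i$ with probability $\delta\rho_{ij}(X_t)+\mu$, where $\rho$ is (TPC) and $\mu$ is an error rate. The conditional mean of $X_{t+1}$ is $F_\mu(X_t)$, where
$$F_\mu(x)=F(x)+\mu(\mathbf 1-nx).$$

**Theorem 3.** *For almost every anti-coordination game there is $\delta_0$ with the following property. Let $\delta_0\le\delta\le\gamma^{-1/q}$ and $0<\mu\le\varepsilon^2$, and let $N$ be sufficiently large, depending on these parameters. Then for every initial state, every deterministic forecast $z_1,z_2,\ldots$ and every $T$,*
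$$\mathbb P\big(|X_t-z_t|\le\delta^{-q}\gamma\ \text{ for }1\le t\le T\big)\le N\exp(-\delta^{-q}T).$$

The forecast may depend on the initial state, and the required accuracy does not depend on $N$. The proof is in Appendix C.

**Remark 2.** The horizon $\log N$ has the right order. By Hoeffding's inequality, with probability tending to one, $|X_{t+1}-F_\mu(X_t)|\le N^{-1/3}$ for all $t\le\log N$. Since $F_\mu$ is Lipschitz, the forecast $z_t=F_\mu^t(X_0)$ then stays accurate for $c'\log N$ periods, for some $c'>0$ independent of $N$.

## 7. The threshold for two strategies

In a $2\times2$ anti-coordination game, let $x$ be the share of strategy 1 and $p$ its equilibrium value. Then $u_2-u_1=k(x-p)$ for some $k>0$. Put
$$\delta^*=\frac1{kp(1-p)}.$$

**Theorem 4.** *Consider (TPC) in this game, and fix $\delta$.*

1. *If $\delta<\delta^*$, then for all sufficiently small $\gamma$ every trajectory converges to $p$.*
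2. *If $\delta>\delta^*$ and $p$ is irrational, then for all sufficiently small $\gamma$ the empirical measures of almost every trajectory converge to one of finitely many ergodic absolutely continuous invariant measures. Each of these has a positive Lyapunov exponent.*

The proof is in Appendix D. Thus, in the limit $\gamma\to0$, no range of step sizes with stable cycles lies between convergence and chaos.

## 8. Conclusions and future work

Under sharply truncated comparisons with a large time step, a typical trajectory of a typical potential or strictly contractive game has only two possible fates: a strict equilibrium or chaos. In typical anti-coordination games, the chaos survives small errors and sampling noise.

Our proofs need a very small truncation level, and the fluctuations they produce are correspondingly small. They do not cover the untruncated Smith protocol, the Brown–von Neumann–Nash dynamics or best response. For $n\ge3$ we do not know whether time averages converge for almost every initial state.

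## Appendix A. Proofs from Section 4

**Proof of Lemma 1.** Fix a matrix $M$ that satisfies (G1) and has $\sum_{P'}\ell_{ij}(e_{ij})\ne0$ for every nonempty set $P'$ of ordered pairs. These requirements say that finitely many polynomials in $M$ do not vanish. They hold for $M=I$, and hence almost everywhere in both spaces of matrices.

For $b\in\mathbb R^n$ put $M_b=M+b\mathbf 1^\top+\mathbf 1b^\top$. This operation preserves symmetry, leaves $\ell_{ij}$ unchanged on $E$, and adds $b_j-b_i$ to $\ell_{ij}$ on $\mathcal X$. By Fubini's theorem, it is enough to prove the lemma for $M_b$ with almost every $b$.

Fix a support $S$. By (G1), the affine hull of the corresponding face contains exactly one point $p(b)$ at which the strategies of $S$ earn equal payoffs. It is the only candidate for an equilibrium with support $S$. The map $b\mapsto p(b)$ is affine, is onto that hull, and depends only on $(b_i)_{i\in S}$.

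If $i\notin S$ and $j\ne i$, the payoff difference between $i$ and $j$ at $p(b)$ is a nonconstant affine function of $b_i$. So (G2) fails only on finitely many hyperplanes. Each sum in (A1) is an affine function of $p$ that is nonzero at the barycenter of the face. So (A1) also fails only on a null set.

For (A2), fix $(k,l)$ and $\nu$, and put $\alpha_j=\ell_{kl}(e_j)$ for $j\in S$. These numbers are not all equal, since $\alpha_l-\alpha_k=\ell_{kl}(e_{kl})\ne0$. The sum in (A2) equals $\sum_ip_i\beta_i$, where $\beta_i=\sum_j\nu_{ij}(\alpha_j-\alpha_i)$. If $i$ minimizes and $i'$ maximizes $\alpha$, then
$$\beta_i-\beta_{i'}\ge(\nu_{ii'}+\nu_{i'i})(\alpha_{i'}-\alpha_i)\ge c.$$
So the sum has slope at least $c$ in a direction tangent to the face. Within a fixed bounded region, the points $p$ that violate this instance of (A2) have measure at most $C\kappa T^{-n^2}$.

For each $T$ there are at most $(T+1)^{n(n-1)/2}$ arrays. Summing over arrays, pairs and $T$ gives total measure at most $C\kappa$. Let $\kappa\to0$. $\square$

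For Lemma 2 we need a trapping statement. Call $(x_t)\subset\mathcal X$ an *approximate trajectory* if $|x_{t+1}-F(x_t)|\le2n\varepsilon^2$ for all $t$.

**Lemma 3.** *Let the game be strictly contractive with equilibrium $p$, and let $\gamma\le\varepsilon$.*

*(a) Suppose $p$ is interior. For either protocol there are $R$ and a neighborhood $U$ of $p$ such that, for small $\varepsilon$, all approximate trajectories starting in $U$ lie in $B(p,R\varepsilon)$ from some common time on.*

*(b) For (TPC), any neighborhood $U$ of $p$ and small $\varepsilon$, all approximate trajectories lie in $U$ from some common time on.*

*Proof.* We use nonsmooth versions of the Lyapunov functions in [12, 19].

(a) Let $a_{ij}=a_{ij}(p)$ and $H(z)=\sum a_{ij}[\ell_{ij}(z)]_+$. Strict contractivity gives $c|z|\le H(z)\le C|z|$ on $E$. Consider Lipschitz paths in $E$ such that, almost everywhere,
$$\dot z=\sum a_{ij}\sigma_{ij}e_{ij},\qquad\sigma_{ij}\in[0,1],\quad\sigma_{ij}=1\text{ if }\ell_{ij}(z)>0,\quad\sigma_{ij}=0\text{ if }\ell_{ij}(z)<0.\tag{4}$$
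The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence
$$\tfrac{d}{dt}H(z)=\sum a_{ij}\sigma_{ij}\ell_{ij}(\dot z)=\dot z\cdot M\dot z\le-c|\dot z|^2.$$
Also $\dot z\cdot Mz=H(z)$, so $|\dot z|\ge c$ when $z\ne0$. Thus there is $\tau$ such that every such path with $H(z(0))=1$ has $H(z)\le1$ throughout and $z(\tau)=0$.

We claim that there are $s_0,R_0>0$ with the following property. If an approximate trajectory has $s=H(x_0-p)\in[R_0\varepsilon,s_0]$, then $H(x_t-p)\le2s$ up to time $\lceil\tau s/\varepsilon\rceil$, and $H(x_t-p)\le s/2$ at that time.

Otherwise there are counterexamples with $s\to0$ and $\varepsilon/s\to0$. Interpolate linearly the points $z(t\varepsilon/s)=(x_t-p)/s$. These paths are uniformly Lipschitz. Along a subsequence they converge uniformly on bounded intervals, and the factors $\varphi(\ell_{ij}(x_t)/\gamma)$ converge weak\*. Since $s/\gamma\to\infty$, $a_{ij}(x_t)\to a_{ij}$, and the velocity errors are $O(\varepsilon)$, the limit satisfies (4). This contradicts the previous paragraph.

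Take $U=\{H(x-p)<s_0\}$. Iterating the claim brings $H$ below $R_0\varepsilon$ within a time bounded in terms of $\varepsilon$. Each later exit from this region starts with $H\le(R_0+C)\varepsilon$, and the claim keeps $H\le2(R_0+C)\varepsilon$ until the return.

(b) Put
$$\Psi_i(x)=\sum_j[\ell_{ij}(x)]_+,\qquad\Gamma(x)=\sum_ix_i\Psi_i(x).$$
The function $\Gamma$ vanishes exactly at equilibria. As above, limits of approximate trajectories with time step $\varepsilon\to0$ satisfy $\dot x=\sum x_i\sigma_{ij}e_{ij}$, where $\sigma_{ij}$ obeys the sign rule of (4) for $\ell_{ij}(x)$. If $\ell_{ij}(x)\ge0$, then $\Psi_i-\Psi_j\ge\ell_{ij}(x)$. Therefore
$$\dot\Gamma=\sum x_i\sigma_{ij}(\Psi_j-\Psi_i)+\dot x\cdot M\dot x\le-\Gamma.$$
So at some time $\tau$ all limit paths lie in the interior of $U$. By compactness, for small $\varepsilon$ every approximate trajectory is in $U$ after $\lceil\tau/\varepsilon\rceil$ steps. Applying this to its shifts proves (b). $\square$

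**Proof of Lemma 2.** For an equilibrium $p$ with support $S$, let $m(x)=\sum_{i\notin S}x_i$. By (G2), in a fixed neighborhood of $p$ and for small $\varepsilon$, nobody leaves $S$ and
$$m(F(x))\le(1-\varepsilon)m(x).\tag{5}$$
If $p$ is pure, it is strict by (G2), and every trajectory that stays in this neighborhood converges to it.

*Strictly contractive games.* By Lemma 3(b) and (5), the limit set $\omega$ of any trajectory lies in the face of $S$, inside a prescribed small neighborhood of $p$. If $p$ is pure we are done. Otherwise, on $\omega$ the map $F$ agrees with the map of the game restricted to $S$. Since $F(\omega)=\omega$, Lemma 3(a) for the restricted game gives $\omega\subset B(p,R\varepsilon)$. Replace $R$ by $R+1$.

*Potential games.* Let $D(x)$ be the distance from $x$ to the finite set of equilibria. Near an equilibrium $p$, (G2) gives
$$\Gamma(x)\ge c\big(m(x)+\max_{i,j\in S}|\ell_{ij}(x)|\big).$$
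By (G1) the right side is at least $c|x-p|$. By compactness, $\Gamma\ge cD$ on $\mathcal X$.

Let $f(x)=\frac12x\cdot Mx$. Since $s\varphi(s/\gamma)\ge[s]_+-\gamma$ and $|F(x)-x|\le C\varepsilon$,
$$f(F(x))-f(x)\ge\varepsilon(\Gamma(x)-n\gamma)-C\varepsilon^2\ge c\varepsilon D(x)-C\varepsilon^2.$$
Consequently there is $R_0$ such that $D(x)\ge R_0\varepsilon$ implies
$$f(F(x))-f(x)\ge c\varepsilon D(x)\ge c'\,|D(F(x))^2-D(x)^2|.$$
Every trajectory $(x_t)$ therefore visits $\{D<R_0\varepsilon\}$ infinitely often. Let $s<t$ be consecutive visits, and let $D^*$ be the largest value of $D$ on $x_s,\dots,x_t$. Summing the inequalities gives
$$f(x_t)-f(x_s)\ge c(D^*)^2-C\varepsilon^2.\tag{6}$$

Let $p$ and $p'$ be the equilibria nearest to $x_s$ and $x_t$. Then $c(D^*)^2\le f(p')-f(p)+C\varepsilon$. If $p'\ne p$, then $D^*\ge c$ because the steps are short, so $f(p')>f(p)$. This can happen only finitely often.

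Afterwards the trajectory stays within $C\sqrt\varepsilon$ of a single equilibrium $p$, and (5) gives $m(x_t)\to0$. Finally,
$$|f(x)-f(p)|\le C\big(m(x)+|x-p|^2\big).$$
For late visits the left side of (6) is thus at most $C\varepsilon^2$, which gives $D^*\le R\varepsilon$. $\square$

**Proof of Proposition 2.** The assumptions give $\varepsilon\le r\delta^{-n-2}$.

*Preimages of null sets are null.* The simplex is a finite union of $d$-dimensional polytopes, on each of which $F$ agrees with a polynomial map. At the barycenter of $\mathcal X$, the derivative of such a polynomial is $I+\delta A+\varepsilon A'$, where $(A,A')$ belongs to a finite list independent of $\delta$ and $\gamma$. For large $\delta$ we have $|\det(I+\delta A)|\ge c$, and the last term changes the determinant by at most $C\varepsilon\delta^d$, which tends to zero.

So none of the polynomial Jacobian determinants vanishes identically, and $F$ is a local diffeomorphism off a null set. It follows that preimages of null sets are null. Almost every trajectory avoids the boundaries of the pieces and the critical points.

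*Rescaling.* Let $Y=\{y\in E:|y|\le R,\ p+\varepsilon y\in\mathcal X\}$, and let
$$\widetilde G(y)=\big(F(p+\varepsilon y)-p\big)/\varepsilon .$$
By (G2), $\widetilde G=G+g$ on $Y$, where
$$g(y)=\sum_{(i,j)\in P}\big(a_{ij}(p+\varepsilon y)-a_{ij}(p)\big)\varphi(\delta\ell_{ij}(y))e_{ij}+\sum_{i\notin S}\ \sum_{j:\,\ell_{ij}(p)>0}a_{ij}(p+\varepsilon y)e_{ij}.$$
Since $a_{ij}(p)=0$ for $i\notin S$, on each convex set $Q\cap Y$ the map $g$ is a polynomial with
$$|g|\le C\varepsilon\le r/2,\qquad\|Dg\|\le C\varepsilon\delta .$$
By (1), $\|J_Q^{-1}Dg\|\le r$. Hence
$$\widetilde G\text{ is bi-Lipschitz on }Q\cap Y,\qquad|\det D\widetilde G|\ge(1-r)^d|\det J_Q|\ge e^{-h}|\det J_Q|.\tag{7}$$
For later use, the same bounds hold for $F_\mu$ with $\mu\le\varepsilon^2$. The errors add to $g$ only an affine map whose size and slope are $O(\varepsilon)$.

*Forecasts succeed on exponentially small sets.* Summing the change of variables formula over cells gives, for $y^*\in Y$ and every Borel set $K\subset E$,
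$$\operatorname{Leb}\big(B(y^*,2r)\cap Y\cap\widetilde G^{-1}K\big)\le e^hW(y^*)\operatorname{Leb}(K).\tag{8}$$
We deduce that, for any points $z_0,\dots,z_{T-1}$,
$$\operatorname{Leb}\{y:\ \widetilde G^t(y)\in Y\cap B(z_t,r)\text{ for }0\le t<T\}\le Ce^{-3hT}.\tag{9}$$
Indeed, if this set is nonempty, let $(y_t^*)$ be the trajectory of one of its points. Proposition 1 applies to it, and $B(z_t,r)\subset B(y_t^*,2r)$. Apply (8) backwards $T$ times, starting from $K=B(0,R+C)\supset\widetilde G(Y)$.

*Conclusion.* Let $\Lambda$ be the set of states in the proposition. Let $\Lambda_0$ consist of the states whose trajectories never leave $B(p,R\varepsilon)$, so that $\Lambda=\bigcup_sF^{-s}\Lambda_0$.

By (7), $|\det D\widetilde G(y)|^{-1}\le e^hW(y)$. Proposition 1 then gives (C1) with rate $3h$.

For (C2), apply Bowen's theorem with $s=3h$ and $\varrho=r\varepsilon$. By (9), $Z_k\cap\Lambda_0$ has outer measure at most $C\varepsilon^de^{-3hT_k}$. Since $\alpha$ is arbitrary, the points of $\Lambda_0$ with a limit measure of entropy at most $h$ form a null set. Its preimages are null too.

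For (C3), fix $x\in\Lambda$. Suppose that $x'\in\Lambda$ and $\limsup_t|F^t(x)-F^t(x')|<r\varepsilon$. For some $s$, the trajectory of $F^s(x')$ then stays in $B(p,R\varepsilon)$ and within $r\varepsilon$ of the trajectory of $F^s(x)$. By (9), this places $F^s(x')$ in a null set that depends only on $x$ and $s$. Hence such points $x'$ form a null set.

Since $\delta^{-q}\le h$ and $\delta^{-q}\gamma\le r\varepsilon$, the proof is complete. $\square$

## Appendix B. Proof of Theorem 2

Condition (G2) is vacuous, and (A1) holds because all its terms are negative.

With $a_{ij}=\eta_{ij}p_ip_j$, the sum in (A2) is linear in $\eta$. Since $\nu_{kl}+\nu_{lk}\ge1$ and $\ell_{kl}(e_{kl})\ne0$, the coefficient of $\eta_{kl}$ or of $\eta_{lk}$ has modulus at least $c$. The count at the end of the proof of Lemma 1 shows that (A2) holds for almost every $\eta$. Lemma 3(a) and Proposition 2 now give the theorem.

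For $n=2$, an interior trajectory moves monotonically towards $p$, with steps of size $O(\varepsilon)$, until it enters the neighborhood from Lemma 3(a). It must enter, because $p$ is the only interior fixed point. $\square$

## Appendix C. Proof of Theorem 3

Take a game as in Lemma 1. By Lemma 3 there are $R$, independent of the parameters, and $t_0\ge1$ such that all approximate trajectories lie in $B(p,(R-1)\varepsilon)$ from time $t_0$ on. We use the notation of Proposition 2 with this $R$. From now on constants may depend on $\delta,\gamma,\mu$, but not on $N$.

Let $\Pi_N$ be the transition matrix of the chain. The next lemma replaces the change of variables formula.

**Lemma 4.** *Let $Q$ be a cell and $K=p+\varepsilon(Q\cap Y)$. For large $N$ and every state $x'$,*
$$\sum_{x\in K\cap N^{-1}\mathbb Z^n}\Pi_N(x,x')\le e^{2h}|\det J_Q|^{-1}.$$

*Proof.* Use the first $d$ shares as coordinates. Given $X_t=x$, the vector $NX_{t+1}$ is a sum of $N$ independent vectors. Each of them takes every value in $\{0,e_1,\dots,e_d\}$ with probability at least $\mu$, and no other values. The sum has mean $NF_\mu(x)$ and covariance $N\Theta(x)$, where $\Theta$ is continuous and positive definite.

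The characteristic function $\psi$ of each summand satisfies
$$|\psi(\xi)|^2\le1-\mu^2\sum_k(1-\cos\xi_k)\le e^{-c|\xi|^2}\quad\text{on }[-\pi,\pi]^d.$$
Fourier inversion, a second-order Taylor expansion and dominated convergence give the local limit theorem
$$N^{d/2}\,\Pi_N(x,x')=\mathfrak n_{\Theta(x)}(w)+o(1),\qquad w=\sqrt N\,(x'-F_\mu(x)),\tag{10}$$
uniformly in $x$ and $x'$. Here $\mathfrak n_\Theta$ is the centered Gaussian density with covariance $\Theta$.

Split the agents into two halves. The same bound on $\psi$ shows that the sum over either half has point probabilities at most $CN^{-d/2}$. If $X_{t+1}=x'$, one of the two sums deviates from its mean by at least $|w|\sqrt N/2$. Independence and Hoeffding's inequality give
$$N^{d/2}\,\Pi_N(x,x')\le Ce^{-c|w|^2}.\tag{11}$$

On $K$ the map $F_\mu$ is a polynomial $\Phi$, and it is bi-Lipschitz by (7). We may assume that $K$ contains lattice points. Let $\bar x$ minimize $|x'-\Phi(x)|$ among them. For every lattice point $x\in K$,
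$$|x'-\Phi(x)|\ge\tfrac12|\Phi(x)-\Phi(\bar x)|\ge c|x-\bar x|.$$
By (11), the contribution of the points with $|x-\bar x|>b/\sqrt N$ tends to zero as $b\to\infty$, uniformly in $N$ and $x'$.

For fixed $b$ there are $O(N^{d/2})$ remaining points. Write $\xi=\sqrt N(x-\bar x)$, and let $\bar w$ be the value of $w$ at $\bar x$. For these points,
$$\Theta(x)=\Theta(\bar x)+o(1),\qquad w=\bar w-D\Phi(\bar x)\xi+o(1).$$
By (10) their contribution is, up to $o(1)$, part of a Riemann sum of mesh $N^{-1/2}$ for
$$\int\mathfrak n_{\Theta(\bar x)}\big(\bar w-D\Phi(\bar x)\xi\big)\,d\xi=|\det D\Phi(\bar x)|^{-1}\le e^h|\det J_Q|^{-1}.$$
The errors are uniform because the integrands are uniformly Lipschitz. Choose $b$ large and then $N$ large. $\square$

Put $T'=\lceil(n+1)\log N/(2h)\rceil$ and $T_N=t_0+T'$. We first show that, from any state, a forecast stays accurate up to time $T_N$ with probability at most $1/N$.

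By Hoeffding's inequality, outside an event of probability $CT_Ne^{-cN}$ we have $|X_{t+1}-F_\mu(X_t)|\le\varepsilon^2$ for all $t<T_N$. Since $|F_\mu-F|\le n\varepsilon^2$, the path is then an initial segment of an approximate trajectory. If no approximate trajectory agrees with the forecast up to time $T_N$, we are done.

Otherwise fix one that does, and write it as $p+\varepsilon y_t^*$. Proposition 1 applies to $(y_t^*)_{t\ge t_0}$, because $2n\varepsilon+r/2\le r$. Since $\delta^{-q}\gamma\le r\varepsilon$, an accurate forecast implies
$$X_t\in U_t:=p+\varepsilon B(y_t^*,2r)\subset p+\varepsilon Y\qquad(t_0\le t<T_N).$$

Let $\pi_t(x)$ be the probability that $X_t=x$ and that $X_s\in U_s$ for $t_0\le s<t$. Summing Lemma 4 over cells gives
$$\max\pi_{t+1}\le e^{2h}W(y_t^*)\max\pi_t .$$
There are at most $(N+1)^d$ states, so Proposition 1 yields
$$\sum_x\pi_{T_N}(x)\le6(N+1)^de^{-2hT'}\le CN^{-2}\le1/N.$$

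This bound is uniform over initial states and forecasts. By the Markov property, the probability in the theorem is at most $N^{-\lfloor T/T_N\rfloor}$. For large $N$ we have $T_N\le n\log N/h$, so this is at most $Ne^{-hT/n}\le N\exp(-\delta^{-q}T)$. $\square$

## Appendix D. Proof of Theorem 4

Here constants may depend on $\delta$. Put $m_-=\delta k(1-p)-1$ and $m_+=\delta kp-1$. Then
$$m_-m_+=1+\delta k(\delta/\delta^*-1).$$

(1) Every $x\ne p$ moves in the direction of $p$, by at most $\varepsilon$. A trajectory that crosses $p$ finitely often is eventually monotone, so it converges to the unique fixed point $p$.

A crossing starts within $\varepsilon$ of $p$. It multiplies the distance to $p$ by at most $[m_-]_++C\varepsilon$ if it starts on the left, and by at most $[m_+]_++C\varepsilon$ if it starts on the right. Between crossings the distance decreases. Since $[m_-]_+[m_+]_+<1$, trajectories with infinitely many crossings also converge when $\varepsilon$ is small.

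(2) By symmetry assume $p<\frac12$. Then $m_->1$, $m_+>0$ and $m_-m_+>1$. Let $s=1/(\delta k)<p(1-p)$. In the coordinate $y=(x-p)/\varepsilon$ the map is
$$\widetilde G(y)=\begin{cases}y+(1-p-\varepsilon y)\,\varphi(-y/s),&y\le0,\\ y-(p+\varepsilon y)\,\varphi(y/s),&y\ge0.\end{cases}$$
The interval $I=[-p,1-p]$ is invariant, and every trajectory enters it after finitely many invertible affine steps. The slope is $1-\varepsilon$ for $|y|>s$. It is $-m_-+O(\varepsilon)$ on $(-s,0)$ and $-m_++O(\varepsilon)$ on $(0,s)$.

If $y\in I$ and $|y|\ge s(1-\varepsilon)$, then $\widetilde G(y)=y-p+O(\varepsilon)$ modulo $1$. The rotation by $-p$ is minimal, and $0$ is the only integer within $s/2$ of $I$. So there is $L'$, independent of small $\varepsilon$, such that among any $L'$ consecutive points of a trajectory in $I$, one satisfies $|y|<s(1-\varepsilon)$. There are three cases.

- If $m_+>1$, each visit to $(-s,s)$ expands by a fixed factor.
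- If $m_+<1$, then $\widetilde G$ maps $(0,s)$ into $(-s,0)$. Each factor $m_++O(\varepsilon)$ is therefore followed by a factor $m_-+O(\varepsilon)$, and the pair expands.
- If $m_+=1$, all slopes have modulus at least $1-\varepsilon$, and $\widetilde G$ maps $(0,s(1-\varepsilon))$ into $(-s,0)$, where it expands.

In each case $|(\widetilde G^T)'|\ge c\lambda^T(1-C\varepsilon)^T$ on $I$, away from finitely many points, with $c>0$ and $\lambda>1$ independent of $\varepsilon$. For small $\varepsilon$, some iterate $\widetilde G^T$ is thus piecewise polynomial on $I$, with finitely many pieces and slopes of modulus at least $3$.

By [14, 15], a piecewise $C^2$ uniformly expanding interval map with finitely many pieces has finitely many ergodic absolutely continuous invariant probability measures, and almost every point is generic for one of them. Averaging these measures over $\widetilde G^0,\dots,\widetilde G^{T-1}$ gives the required measures for $\widetilde G$. Their Lyapunov exponents are at least $(\log3)/T$. $\square$
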